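# Optimal estimation of the eddy diffusivity of a random flow from one noisy trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive tracer is carried by an unknown steady random incompressible flow, and its position is recorded with error up to time $T$. We determine how accurately the eddy diffusivity can be recovered from these data. For flows built from independent bounded eddies of all sizes, with stream matrix correlations of order $|x|^{-\beta}$, the minimax rate is $T^{-\beta/(2\beta+2)+o(1)}$, in every dimension $d\ge2$ and at every fixed Péclet number. For flows with a finite range of dependence it is $T^{-1/2+o(1)}$. One estimator, which combines quadratic variations and selects its sampling rate from the data, attains all of these rates. The main step is a nonperturbative proof that the mean square displacement in a finite range flow has an asymptotic expansion to all orders in $t^{-1/2}$ and $\log t$.

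## 1. Introduction

A coarse grained model is useful only if its coefficients can be determined. For mixing in the ocean, the relevant coefficient is the eddy diffusivity, and the data are often the paths of floats in a velocity field that is not observed. We model such a path by

$$dX_t=v(X_t)\,dt+\sqrt{2\kappa}\,dW_t,\qquad X_0=0, \tag{1.1}$$

where $v$ is a statistically homogeneous incompressible field on $\mathbb R^d$, $d\ge2$, and $\kappa>0$. The observations are

$$Y_n=X_n+\theta\epsilon_n,\qquad n=0,1,\dots,T. \tag{1.2}$$

The $\epsilon_n$ are standard Gaussian vectors, and $v,W,\epsilon_0,\epsilon_1,\dots$ are independent. At long times $X$ behaves like $\sqrt{2\mathcal K}\,W$, where $\mathcal K$ is the **eddy diffusivity tensor**. We fix a unit vector $\xi$, write $X^\xi=\xi\cdot X$, and seek to estimate $\mathcal K^\xi=\xi\cdot\mathcal K\xi$. The whole tensor follows by polarization.

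Cotter and Pavliotis [CP09], building on [PS07], studied this problem for spatially periodic flows. They used the subsampled quadratic variation

$$Q_\delta=\frac1{2N\delta}\sum_{n=0}^{N-1}\big(Y^\xi_{(n+1)\delta}-Y^\xi_{n\delta}\big)^2,\qquad N=\lfloor T/\delta\rfloor . \tag{1.3}$$

They found that small $\delta$ produces a bias, the *multiscale error*, which averaging over the data hardly reduces. They left three problems open: to remove this error efficiently, to find the sampling rate from the data, and to treat random flows with a general energy spectrum. They also raised the question of how much information is lost by subsampling. Later work includes Bayesian inference of ocean diffusivities [YMV19], filtering methods [GZ21], and a data-driven subsampling rule based on monotone runs [LSTW26].

Random flows present a difficulty that periodic flows do not. The particle keeps returning to the same frozen disorder, and its memory is expected to decay only algebraically. These are the *long time tails* of [EMDB84]. Accordingly, the sharp error estimates for extrapolation in stochastic homogenization stop at order $d/2$ [GM12, GNO15, GO15]. Balancing a bias $\delta^{-d/2}$ against a standard deviation $\sqrt{\delta/T}$ leads to the rate $T^{-d/(2d+2)}$, which in the plane is only $T^{-1/3}$. Methods with central limit accuracy exist [Mo19], but they take the medium itself as input. Bourgain's method [Bo18, DLP24] gives finer information on averaged quantities, but only to a finite order and for weak disorder.

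In this paper we show that the order $d/2$ is not a barrier. For flows with a finite range of dependence, and of any strength, the multiscale error has a complete asymptotic expansion. Its coefficients depend on the flow but its exponents do not, so it can be cancelled to any order by universal weights. This gives the nearly parametric rate $T^{-1/2+o(1)}$.

For flows with correlations of order $|x|^{-\beta}$, the same estimator achieves $T^{-\beta/(2\beta+2)+o(1)}$ without knowing $\beta$. We prove that no estimator has a better exponent, even if it sees the entire path without error. As far as we know, both these rates and the expansion are new.

The expansion comes from a flow equation for cumulants. This device goes back to Polchinski [Po84] and was developed by Duch [Du21] for singular stochastic PDEs. We run it towards large scales, with an additive cutoff as in [We93], and supply its a priori bounds from the corrector estimate of Gloria and Otto [GO15]. The resulting induction resembles the one behind the Foias–Saut expansion [FS87]. Combining several sampling rates is familiar in econometrics [Zh06], and our selection rule is Lepski's [Le90].

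Section 2 defines the flows and the estimator and states the main theorem. The expansion is proved in Section 3, the upper bound in Section 4 and the lower bound in Section 5. Section 6 contains conclusions, and an elementary lemma is proved in the appendix.

## 2. The Estimation Problem

### 2.1. The Velocity Fields

A *stream matrix* is a stationary, mean zero random field $\Psi$ of real skew-symmetric matrices on $\mathbb R^d$, whose $C^2$ norm is bounded by some deterministic constant. Its velocity field is $v=\nabla\cdot\Psi$, that is, $v_i=\sum_j\partial_j\Psi_{ij}$. It has *range* $R$ if its restrictions to any two sets at distance greater than $R$ are independent.

For $\Lambda>0$ and $0<\beta<\infty$, let $\mathcal V_\beta(\Lambda)$ be the set of laws of the sums $\Psi=\sum_{j\ge0}\Psi_j$. Here the layers $\Psi_j$ are independent stream matrices, $\Psi_j$ has range $2^j$, and

$$|\Psi_0|\le\Lambda,\qquad |\nabla^i\Psi_j|\le\Lambda\,2^{-j(i+\beta/2)}\quad(j\ge1,\ i=0,1,2). \tag{2.1}$$

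The class $\mathcal V_\infty(\Lambda)$ consists of the finite range flows $\Psi=\Psi_0$. The classes decrease as $\beta$ increases. Decompositions of this kind are used in [ABK24] for the superdiffusive case $\beta=0$.

The covariance of $\Psi$ is $O(|x|^{-\beta})$. For $j\ge1$, layer $j$ has kinetic energy $O(2^{-j(2+\beta)})$, which is what an energy spectrum $|p|^{1+\beta}$ assigns to the octave $|p|\sim2^{-j}$. The Péclet number $\Lambda/\kappa$ is arbitrary.

Expectations $\mathbb E$ include the average over the flow. We put

$$D(t)=\frac{\mathbb E(X_t^\xi)^2}{2t},\qquad\text{so that}\qquad \mathcal K^\xi=\lim_{t\to\infty}D(t).$$

### 2.2. The Estimator

For $T\ge16$ let $J=\lfloor(\log\log T)^{1/2}\rfloor$, and define weights $w_i$ by

$$\sum_{i=0}^{J^2}w_iz^i=\prod_{k=1}^J\Big(\frac{2^kz-1}{2^k-1}\Big)^J. \tag{2.2}$$

Let $\mathcal D$ be the set of $\delta\in\{1,4,4^2,\dots\}$ with $4^{J^2}\delta\le T$. For $\delta\in\mathcal D$ set

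$$\widetilde{\mathcal K}_\delta=\sum_{i=0}^{J^2}w_i\,Q_{4^i\delta},\qquad \rho(\delta)=(\log T)^5\sqrt{\delta/T}.$$

Let $\hat\delta$ be the smallest $\delta\in\mathcal D$ such that

$$|\widetilde{\mathcal K}_\delta-\widetilde{\mathcal K}_{\delta'}|\le4\rho(\delta')\quad\text{for all }\delta'\in\mathcal D,\ \delta'\ge\delta. \tag{2.3}$$

The estimator is $\widehat{\mathcal K}_T=\widetilde{\mathcal K}_{\hat\delta}$. It uses no knowledge of $\beta$, $\Lambda$, $\kappa$ or $\theta$.

**Theorem 2.1.** *Let $d\ge2$, $\kappa,\Lambda>0$, $\theta\ge0$ and $\beta\in(0,\infty]$. Put $\varrho=\beta/(2\beta+2)$, with $\varrho=1/2$ when $\beta=\infty$.*

*(i) For every $\varepsilon>0$ there is $C$ such that, for all $T\ge16$,*

$$\sup_{\mathcal V_\beta(\Lambda)}\mathbb P\big(|\widehat{\mathcal K}_T-\mathcal K^\xi|>T^{-\varrho+\varepsilon}\big)\le C(\log T)^{-2}.$$

*(ii) Let $T_*=T\log T$ if $d=2$, and $T_*=T$ if $d\ge3$. There is $c>0$ such that, for all $T\ge16$ and every, possibly randomized, estimator $\check{\mathcal K}$ based on $(X_t)_{0\le t\le T}$,*

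$$\sup_{\mathcal V_\beta(\Lambda)}\mathbb P\big(|\check{\mathcal K}-\mathcal K^\xi|\ge c\,T_*^{-\varrho}\big)\ge\tfrac14 .$$

**Remark 2.2.** No deterministic choice of $\delta$ gives $Q_\delta$ a root mean square error below order $T^{-1/3}$ when $\theta>0$. Already for $v=0$, its bias is $\theta^2/\delta$ and its variance is at least $2\kappa^2\delta/T$.

### 2.3. The Resolvent

Let $a=\kappa I-\Psi$ and $\nabla^*=-\operatorname{div}$. The generator of (1.1) is $\mathcal L=-\nabla^*a\nabla$. Let $\mathcal H$ be the space of square integrable stationary fields, with inner product $\mathbb E[\bar fg]$. We use two standard facts.

First, the flow seen from the particle is a stationary Markov process with semigroup $e^{t\mathcal L}$ on $\mathcal H$, and time reversal replaces $\Psi$ by $-\Psi$ [KLO12]. Second, the Aronson upper bound on the heat kernel [Os87] and Kolmogorov's criterion give, in every realization of the flow,

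$$E^\Psi_x\sup_{u\le t}|X_u-x|^4\le Ct^2,\qquad C=C(d,\kappa,\|\Psi\|_\infty). \tag{2.4}$$

On either $\mathcal H$ or $L^2(\mathbb R^d)$, the number $\langle\nabla u,a\nabla u\rangle$ has real part $\kappa\|\nabla u\|^2$. If $|\Psi|\le\Lambda'$, its argument is at most $\vartheta_0=\arctan(\Lambda'/\kappa)$ in absolute value. Fix $\vartheta\in(\pi/2,\pi-\vartheta_0)$. For $|\arg\mu|\le\vartheta$ and a bounded self-adjoint $q\ge0$, the operator $A=\mu+q+\nabla^*a\nabla$ then satisfies

$$|\langle u,Au\rangle|\ge c\big(|\mu|\,\|u\|^2+\langle u,qu\rangle+\|\nabla u\|^2\big). \tag{2.5}$$

Whenever the right side controls the $H^1$ norm, $A$ is invertible by the Lax–Milgram lemma, and $\Gamma=\nabla A^{-1}\nabla^*$ has norm at most $1/c$.

Let $a'$ be a second coefficient field, let $a_0$ be a constant matrix, and put $b=a-a_0$, $b'=a'-a_0$. The resolvent identity $\Gamma-\Gamma'=\Gamma(a'-a)\Gamma'$ gives

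$$(b'-b'\Gamma'b')-(b-b\Gamma b)=(1-b\Gamma)(a'-a)(1-\Gamma'b'). \tag{2.6}$$

Itô's formula and time reversal give Taylor's formula,

$$(tD(t))'=\kappa+\mathbb E[X_t^\xi v^\xi(X_t)]=\kappa+\int_0^t\langle v^\xi,e^{u\mathcal L}v^\xi\rangle\,du .$$

Working on $\mathcal H$ with $q=0$, define

$$H(\mu)=\kappa+\langle v^\xi,(\mu-\mathcal L)^{-1}v^\xi\rangle=\mathbb E[\xi\cdot(a-a\Gamma a)\xi]. \tag{2.7}$$

By (2.5), $H$ is bounded and holomorphic for $|\arg\mu|\le\vartheta$, $\mu\neq0$. By Taylor's formula, $H(\mu)/\mu^2$ is the Laplace transform of $tD(t)$. Let $\mathcal C_t$ be the boundary of $\{|\arg\mu|<\vartheta,\ |\mu|>1/t\}$, oriented upwards. Then

$$D(t)=\frac1{2\pi it}\int_{\mathcal C_t}e^{\mu t}H(\mu)\frac{d\mu}{\mu^2},\qquad (tD(t))'=\frac1{2\pi i}\int_{\mathcal C_t}e^{\mu t}H(\mu)\frac{d\mu}{\mu}. \tag{2.8}$$

Replacing $\Psi$ by $\Psi(L\,\cdot)$ replaces $D(t)$ by $D(L^2t)$ and $H(\mu)$ by $H(\mu/L^2)$.

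## 3. Long Time Asymptotics for the Quadratic Variation

Without observation error, $\mathbb EQ_\delta=D(\delta)$. In this section we describe $D$ to all orders for finite range flows.

**Theorem 3.1.** *Let $\Psi$ have law in $\mathcal V_\infty(\Lambda)$. For every integer $M\ge2$ there are polynomials $\pi_1,\dots,\pi_M$ such that*

$$\Big|D(t)-\mathcal K^\xi-\sum_{k=1}^Mt^{-k/2}\pi_k(\log t)\Big|\le Ct^{-M/2},\qquad t\ge1 .$$

*The constant $C$, and the degrees and coefficients of the $\pi_k$, are bounded in terms of $d,\kappa,\Lambda,M$ only.*

**Remark 3.2.** The bounds involve no derivatives of $\Psi$. This will allow us to apply the theorem to rescaled flows in Section 4.

Throughout this section, constants depend only on $d,\kappa,\Lambda$ and on the orders of moments, derivatives, decay and expansions. We need one result from quantitative homogenization.

**Corrector estimate** ([GO15, Corollary 2]). *Let $a$ be a stationary, bounded, uniformly elliptic matrix field of range $1$, not necessarily symmetric. Let $\bar a$ be its homogenized matrix. There are random functions $\chi_i$ and skew-symmetric matrix fields $\sigma_i$, with stationary square integrable gradients, such that*

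$$a(e_i+\nabla\chi_i)=\bar ae_i+\nabla\cdot\sigma_i,\qquad \big(\mathbb E\|(\chi_i,\sigma_i)\|_{L^2(B_1(x))}^n\big)^{1/n}\le C\log^{1/2}(2+|x|) \tag{3.1}$$

*for all $x$ and $n$. The constant depends only on $n$, $d$ and the ellipticity constants.*

As usual, $|\bar a|\le C$ and $p\cdot\bar ap\ge\kappa|p|^2$.

### 3.1. The Problem with a Cutoff

Put $\zeta=e^{i\vartheta}$ and $a_s(x)=a(e^sx)$ for $s\ge0$. Fix a smooth function $q(p,r)\ge0$ with $q(0,0)>0$ and compact support in $\{|p|<1,\ |r|<1\}$. Let $q_\lambda(p,r)=\lambda^2q(p/\lambda,r/\lambda^2)$. For $r\in[0,1]$ and $\lambda\in[\frac12,1]$, define on $L^2(\mathbb R^d)$

$$A=\zeta r+q_\lambda(-i\nabla,r)+\nabla^*a_s\nabla,\qquad b=a_s-\bar a,\qquad \mathcal T=b-b\Gamma b .$$

The operator $\mathcal T$ is the scattering matrix of the medium relative to $\bar a$. It is a version of the homogenization commutator of [DGO20].

Since $r+q_\lambda(p,r)+|p|^2\ge c(1+|p|^2)$, estimate (2.5) bounds $A^{-1}:H^{-1}\to H^1$ uniformly, down to $r=0$. At $r=1$ the cutoff vanishes and $A^{-1}$ is the true resolvent.

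Fix a real even Schwartz function $\phi$ with $\hat\phi=1$ on the closed unit ball, and let $\phi_x=\phi(\cdot-x)$. The smoothed kernel of $\mathcal T$ is the random matrix

$$\tau_{ij}(x,y)=\langle\phi_xe_i,\mathcal T(\phi_ye_j)\rangle .$$

Its law is invariant under simultaneous translation of $x$ and $y$.

**Lemma 3.3.** *Let $\partial$ be any derivative in $(r,\lambda)$, of order zero or more, and let $l,n\ge1$.*

*(a) $|\partial\tau(x,y)|\le C(1+|x-y|)^{-l}$.*

*(b) Replacing $a_s$ by $\kappa I$ outside $B_R(y)$ changes $\partial\tau(x,y)$ by at most $CR^{-l}$.*

*(c) $(\mathbb E|\tau(x,y)|^n)^{1/n}\le Ce^{-s/2}$.*

*Proof.* For $|\eta|\le1$, consider

$$e^{-i\eta\cdot x}Ae^{i\eta\cdot x}=\zeta r+q_\lambda(-i\nabla+\eta,r)+(\nabla+i\eta)^*a_s(\nabla+i\eta).$$

As an operator from $H^1$ to $H^{-1}$, this is smooth in $(\eta,r,\lambda)$, with uniformly bounded derivatives and inverse. Hence $\Gamma_\eta=e^{-i\eta\cdot x}\Gamma e^{i\eta\cdot x}$ is smooth in the operator norm of $L^2$, with uniform bounds.

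Now $(1+|x|)^lf\in L^2$ exactly when $\eta\mapsto e^{-i\eta\cdot x}f\in L^2$ is of class $C^l$, and the two norms are equivalent. Since $e^{-i\eta\cdot x}\Gamma f=\Gamma_\eta(e^{-i\eta\cdot x}f)$, we obtain, after a translation,

$$\|(1+|\cdot-y|)^l\,\partial\Gamma f\|_{L^2}\le C\|(1+|\cdot-y|)^lf\|_{L^2}. \tag{3.2}$$

The same holds with $A^{-1}\nabla^*$ in place of $\Gamma$, and no smoothness of $\Psi$ has been used. This proves (a).

For (b), apply (2.6) to $\phi_ye_j$ and differentiate. The factor $a'-a$ is supported outside $B_R(y)$. By (3.2), every derivative of $(1-\Gamma'b')\phi_ye_j$ in $(r,\lambda)$ has $L^2$ norm $O(R^{-l})$ there.

For (c) we may take $y=0$. Put $\varepsilon=e^{-s}$, $\chi=\varepsilon\chi_j(\cdot/\varepsilon)$ and $\sigma=\varepsilon\sigma_j(\cdot/\varepsilon)$, and let

$$\mathcal E=\big\|(|\phi|+|\nabla\phi|)(|\chi|+|\sigma|)\big\|_{L^2}.$$

By (3.1) and Minkowski's inequality, $(\mathbb E\mathcal E^n)^{1/n}\le C\varepsilon\log^{1/2}(2/\varepsilon)$.

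Let $g=\phi e_j$ and $u=-A^{-1}\nabla^*bg$, so that $\mathcal Tg=b(g+\nabla u)$. We compare $u$ with $\tilde u=\phi\chi$. By (3.1),

$$a_s(g+\nabla\tilde u)=\bar ag+\nabla\cdot(\phi\sigma)+f,\qquad f=(\chi a_s-\sigma)\nabla\phi .$$

The field $\nabla\cdot(\phi\sigma)$ is divergence free. Therefore $A(\tilde u-u)=(\zeta r+q_\lambda)\tilde u+\nabla^*f$, and $\|\tilde u-u\|_{H^1}\le C\mathcal E$. Finally,

$$\mathcal Tg=\nabla\cdot(\phi\sigma)+f-\bar a\nabla\tilde u+b\nabla(u-\tilde u)$$

has $H^{-1}$ norm at most $C\mathcal E$. Testing against $\phi_xe_i$ proves (c). $\square$

### 3.2. The Flow Equation

Let $\Theta_n(x_1,y_1,\dots,x_n,y_n)$ be the tensor of joint cumulants of $\tau(x_1,y_1),\dots,\tau(x_n,y_n)$. Let $U_n$ be the compact convex set of points $(\mathbf p,r)$ with

$$\mathbf p=\big((p_1,p_1'),\dots,(p_n,p_n')\big),\qquad |p_j|,|p_j'|\le1,\qquad\sum_jp_j=\sum_jp_j',\qquad 0\le r\le1 .$$

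On $U_n$ define

$$c_n(s,\lambda;\mathbf p,r)=\int\Theta_n\,\exp\Big(-i\sum_j(p_j\cdot x_j-p_j'\cdot y_j)\Big). \tag{3.3}$$

Here one of the $2n$ points is held fixed and the others are integrated over $\mathbb R^d$. By translation invariance, it does not matter which point is fixed, or where. We write $c_n(s)=c_n(s,1;\cdot)$.

**Lemma 3.4.** *The function (3.3) is smooth in $(\lambda,\mathbf p,r)$, with derivatives bounded uniformly in $s$. For all $n,l$,*

$$\|c_n(s)\|_{C^l(U_n)}\le Ce^{-ns/4}. \tag{3.4}$$

*Proof.* Let $R$ be the diameter of the $2n$ points. We claim that, for every $l$,

$$|\partial\Theta_n|\le C(1+R)^{-l}. \tag{3.5}$$

This follows from Lemma 3.3(a) if $R\le4n$, or if some $|x_j-y_j|\ge R/4$.

Otherwise the $y_j$ split into two nonempty groups at distance at least $R/(2n)$. In the $j$th variable, replace $a_s$ by $\kappa I$ outside $B_{R/(8n)}(y_j)$. By Lemma 3.3(b), this changes $\partial\Theta_n$ by $O(R^{-l})$. The two groups of variables are now independent, so their joint cumulant vanishes. This proves (3.5) and the first assertion.

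By Lemma 3.3(c) and Hölder's inequality, $|\Theta_n|\le Ce^{-ns/2}$. Apply the interpolation inequality $\|f\|_{C^i}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^{2i}}^{1/2}$ in the variable $r\in[0,1]$. Together with (3.5), it gives

$$|\partial_r^i\Theta_n|\le Ce^{-ns/4}(1+R)^{-l}$$

for all $i,l$. Differentiating (3.3) under the integral gives (3.4). $\square$

Let $(S_hf)(\mathbf p,r)=f(e^{-h}\mathbf p,e^{-2h}r)$ for $h\ge0$.

**Lemma 3.5.** *For every $n\ge1$, with $\nu=(n-1)d$,*

$$c_n(s)=e^{-\nu s}S_sc_n(0)+\int_0^se^{-\nu h}S_hF_n(s-h)\,dh, \tag{3.6}$$

*where*

$$F_n=\mathcal A_nc_{n+1}+\sum_{n_1+n_2=n+1}\mathcal B_{n_1,n_2}(c_{n_1},c_{n_2}),\qquad n_1,n_2\ge1. \tag{3.7}$$

*The linear maps $\mathcal A_n$ and the bilinear maps $\mathcal B_{n_1,n_2}$ do not depend on $s$, and they are bounded in every $C^l$ norm.*

*Proof.* **Step 1: varying the cutoff.** Let $\bar A=A-\nabla^*b\nabla$, which is a Fourier multiplier. The resolvent identity gives

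$$b\nabla A^{-1}=\mathcal T\nabla\bar A^{-1},\qquad A^{-1}\nabla^*b=\bar A^{-1}\nabla^*\mathcal T .$$

Also $\partial_\lambda\mathcal T=b\nabla A^{-1}(\partial_\lambda q_\lambda)A^{-1}\nabla^*b$. Hence, at $\lambda=1$,

$$-\partial_\lambda\mathcal T=\mathcal T\,m(-i\nabla,r)\,\mathcal T,\qquad m(p,r)=-\frac{\partial_\lambda q_\lambda(p,r)|_{\lambda=1}\;p\otimes p}{(\zeta r+q(p,r)+p\cdot\bar ap)^2}.$$

The symbol $m$ is smooth, and its support in $p$ lies in a fixed compact subset of the open unit ball. In particular $m=\hat\phi\,m\,\hat\phi$. Writing $\check m$ for its inverse Fourier transform, we get

$$-\partial_\lambda\tau(x,y)=\iint\tau(x,z)\,\check m(z-z')\,\tau(z',y)\,dz\,dz'. \tag{3.8}$$

**Step 2: taking cumulants.** Define $F_n(s)=-\partial_\lambda c_n(s,\lambda)|_{\lambda=1}$. Insert (3.8) in each of the $n$ entries of the cumulant in turn, and use the product formula

$$\operatorname{cum}(VV',Z_1,\dots,Z_{n-1})=\operatorname{cum}(V,V',Z_1,\dots,Z_{n-1})+\sum_I\operatorname{cum}(V,Z_I)\operatorname{cum}(V',Z_{I^c}).$$

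All integrals converge absolutely, by Lemma 3.3(a) and (3.5). Suppressing $s$ and $r$, the result is

$$\begin{aligned}F_n(\mathbf p)=\sum_{j=1}^n\Big[&\int c_{n+1}\big((p_j,\eta),(\eta,p_j'),(\mathbf p_i)_{i\ne j}\big)\,m(\eta)\,\frac{d\eta}{(2\pi)^d}\\&+\sum_Ic_{|I|+1}\big((p_j,\eta_I),\mathbf p_I\big)\,m(\eta_I)\,c_{|I^c|+1}\big((\eta_I,p_j'),\mathbf p_{I^c}\big)\Big].\end{aligned}$$

Here $I$ runs over the subsets of $\{1,\dots,n\}\setminus\{j\}$, with complement $I^c$ in that set, and $\eta_I=p_j+\sum_{i\in I}(p_i-p_i')$. Matrix indices are contracted as in (3.8).

The first term comes from writing $\check m$ as a Fourier integral. For the second, fix $z'=0$ and integrate over all the other points except $z$. This gives the two factors $c$, multiplied by $e^{-i\eta_I\cdot z}$. Integration against $\check m(z)$ then gives $m(\eta_I)$.

Because of the support of $m$, only momenta in the unit ball occur. Thus $F_n$ has the form (3.7), with the stated bounds.

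**Step 3: rescaling.** Let $\lambda=e^{-h}$ with $0\le h\le\log2$, and let $Uf=f(\cdot/\lambda)$. Displaying the parameters $(s,\lambda,r)$, we have

$$A_{s+h,1,r}=\lambda^{-2}UA_{s,\lambda,\lambda^2r}U^{-1},\qquad\text{hence}\qquad \mathcal T_{s+h,1,r}=U\mathcal T_{s,\lambda,\lambda^2r}U^{-1}.$$

So $\tau_{s+h,1,r}(x,y)=\lambda^{-d}\tau'_{s,\lambda,\lambda^2r}(x/\lambda,y/\lambda)$, where $\tau'$ is defined using $\phi'=\lambda^d\phi(\lambda\,\cdot)$ in place of $\phi$.

At momenta of length at most $\lambda$ we have $\hat\phi=\hat\phi'=1$. There the two mollifiers give the same value of (3.3), since each gives the same value as $\phi*\phi'$. Changing variables in the $2n-1$ integrals yields

$$c_n(s+h,1)=e^{-\nu h}S_hc_n(s,e^{-h}).$$

Consequently $u\mapsto e^{-\nu(s-u)}S_{s-u}c_n(u)$ is Lipschitz on $[0,s]$, with right derivative $e^{-\nu(s-u)}S_{s-u}F_n(u)$. Integrating gives (3.6). $\square$

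### 3.3. The Expansion

Let $\gamma>0$ be a non-integer. We say that a family $f(s)\in C^\infty(U_n)$, $s\ge0$, has an *expansion of order* $\gamma$ if

$$f(s)=\sum_{0\le k<\gamma}\ \sum_{i=0}^{i_0}e^{-ks}s^if_{k,i}+O(e^{-\gamma s})\quad\text{in every }C^l(U_n), \tag{3.9}$$

where $k$ runs over integers and $f_{k,i}\in C^\infty(U_n)$. We require that $i_0$, the norms of the $f_{k,i}$ and the remainder constants be bounded uniformly over $\mathcal V_\infty(\Lambda)$.

**Lemma 3.6.** *If $F_n$ has an expansion of order $\gamma$, then so does $c_n$.*

This is an elementary consequence of (3.6), proved in Appendix A.

*Proof of Theorem 3.1.* **Step 1: induction.** Fix an irrational $\alpha\in(0,1/4)$. We show by induction on $i\ge0$ that, for all $n$ simultaneously, $c_n$ has an expansion of order $\alpha(n+i)$. For $i=0$ this is (3.4), with all coefficients zero.

Assume the claim for $i$, and put $\gamma=\alpha(n+1+i)$. Then $\mathcal A_nc_{n+1}$ has an expansion of order $\gamma$.

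For the bilinear terms, let $E_n$ denote the finite sum in the expansion of $c_n$. Both $c_n$ and $E_n$ are $O(e^{-\alpha ns})$. Hence, for $n_1+n_2=n+1$,

$$\mathcal B(c_{n_1},c_{n_2})-\mathcal B(E_{n_1},E_{n_2})=\mathcal B(c_{n_1}-E_{n_1},c_{n_2})+\mathcal B(E_{n_1},c_{n_2}-E_{n_2})=O(e^{-\gamma s}).$$

The term $\mathcal B(E_{n_1},E_{n_2})$ is a finite sum of the required kind, once its terms with $k>\gamma$ are moved to the remainder. So $F_n$ has an expansion of order $\gamma$, and Lemma 3.6 completes the induction.

**Step 2: removing the cutoff.** Take $n=1$, $\mathbf p=0$ and $r=1$, so that $A=\zeta+\nabla^*a_s\nabla$. By (3.2) and its version for $A^{-1}\nabla^*$, the integral

$$u=-\int A^{-1}\nabla^*(b\,\phi_y\xi)\,dy$$

converges in $H^1$ on each unit ball, with a deterministic bound. Since $\int\phi=1$, it is the stationary solution of $\zeta u=\nabla\cdot a_s(\xi+\nabla u)$. By (2.7) and $\mathbb E\nabla u=0$,

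$$\xi\cdot c_1(s;0,1)\,\xi=\mathbb E[\xi\cdot b(\xi+\nabla u)]=H(\zeta e^{-2s})-\bar K,\qquad \bar K=\xi\cdot\bar a\xi .$$

This tends to zero by (3.4), so its expansion has no terms with $k=0$. Writing now $r=e^{-2s}$, we obtain, for arbitrarily large non-integer $\gamma$,

$$H(\zeta r)=\bar K+\sum_{1\le k<\gamma}r^{k/2}\tilde\pi_k(\log r)+O(r^{\gamma/2}),\qquad 0<r\le1, \tag{3.10}$$

with polynomials $\tilde\pi_k$. The same estimate holds for $r\ge1$ because $H$ is bounded.

**Step 3: returning to the time variable.** Since $H(\bar\mu)=\overline{H(\mu)}$, the function $H$ tends to $\bar K$ at the origin along both boundary rays. By Lindelöf's theorem it does so uniformly in the sector. We may therefore subtract $\bar K$ in the second formula of (2.8) and shrink the circular arc to a point:

$$(tD(t))'=\bar K+\frac1\pi\operatorname{Im}\int_0^\infty e^{\zeta rt}\big(H(\zeta r)-\bar K\big)\frac{dr}r .$$

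Insert (3.10) and substitute $r\mapsto r/t$. As $\operatorname{Re}\zeta<0$, the $k$th term becomes $t^{-k/2}$ times a polynomial in $\log t$, and the remainder is $O(t^{-\gamma/2})$.

Take $\gamma>M$ and integrate over $[1,t]$. The remainder contributes a constant plus $O(t^{1-\gamma/2})$, and $D(1)$ is bounded by (2.4). Dividing by $t$ gives the expansion and shows that $\bar K=\mathcal K^\xi$. $\square$

## 4. Convergence Results

It suffices to prove Theorem 2.1(i) for $\beta<\infty$, because $\mathcal V_\infty(\Lambda)$ is contained in every $\mathcal V_\beta(\Lambda)$. Constants in this section are uniform over $\mathcal V_\beta(\Lambda)$. We write $\Psi_{\le j}=\sum_{i\le j}\Psi_i$.

### 4.1. The Variance and the Observation Error

**Lemma 4.1.** *For integers $1\le\delta\le T$,*

$$\mathbb EQ_\delta=D(\delta)+\frac{\theta^2}\delta,\qquad \operatorname{Var}Q_\delta\le C\,\frac{\delta\log^3T}T .$$

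*Proof.* Let $Z_n=(X^\xi_{(n+1)\delta}-X^\xi_{n\delta})^2/(2\delta)$. This sequence is stationary, and its variance is bounded by (2.4). Define the bounded, mean zero stationary field

$$g(x)=E_x^\Psi Z_0-D(\delta),$$

and let $g^*$ be the corresponding field for $-\Psi$. The Markov property and time reversal give

$$\operatorname{Cov}(Z_0,Z_{n+1})=\langle g^*,e^{n\delta\mathcal L}g\rangle . \tag{4.1}$$

We claim that

$$|\mathbb E[g(0)g(x)]|\le C\min(1,\delta/|x|^2). \tag{4.2}$$

Assume $R=|x|\ge8\sqrt\delta$, and choose $j$ with $R/8<2^j\le R/4$. Let $\mathcal G$ be generated by the layers $\Psi_i$ with $i>j$.

These layers have total velocity at most $C/R$. By Girsanov's theorem, the path laws on $[0,\delta]$ with and without them have relative entropy at most $C\delta/R^2$. Their Hellinger distance is therefore at most $C\sqrt\delta/R$. By (2.4) and the Cauchy–Schwarz inequality, $g$ is within $C\sqrt\delta/R$ of a field independent of $\mathcal G$. Since $\mathbb Eg=0$,

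$$|\mathbb E[g\mid\mathcal G]|\le C\sqrt\delta/R .$$

Next restrict the expectation defining $g$ to paths that stay within $R/4$ of their starting point. By (2.4), this changes $g$ by at most $C\delta/R^2$. The modified values at $0$ and $x$ are independent given $\mathcal G$, because $\Psi_{\le j}$ has range $2^j<R/2$. Thus $|\operatorname{Cov}(g(0),g(x)\mid\mathcal G)|\le C\delta/R^2$, and (4.2) follows.

Integrating (4.2) against the heat kernel gives, for $d\ge2$,

$$\langle g,e^{t\Delta}g\rangle\le C\,\frac{\log(2+t/\delta)}{1+t/\delta}.$$

Hence $\langle g,(|\mu|-\Delta)^{-1}g\rangle\le C\delta\log^2(2n)$ whenever $|\mu|\ge1/(n\delta)$ and $n\ge1$. The same bound holds for $g^*$. By (2.5),

$$|\langle g^*,(\mu-\mathcal L)^{-1}g\rangle|\le C\delta\log^2(2n),\qquad\mu\in\mathcal C_{n\delta}.$$

Now write $e^{t\mathcal L}=\frac1{2\pi i}\int_{\mathcal C_t}e^{\mu t}(\mu-\mathcal L)^{-1}d\mu$, and note that $\int_{\mathcal C_t}|e^{\mu t}|\,|d\mu|\le C/t$. Then (4.1) is at most $Cn^{-1}\log^2(2n)$ in absolute value. So the average of $Z_0,\dots,Z_{N-1}$ has variance at most $CN^{-1}\log^3(2N)$.

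Writing $\Delta_n$ for the $n$th increment, observation error adds to $Z_n$ the two terms

$$\frac\theta\delta\,\Delta_nX^\xi\,\Delta_n\epsilon^\xi\qquad\text{and}\qquad\frac{\theta^2}{2\delta}(\Delta_n\epsilon^\xi)^2 .$$

Their means are $0$ and $\theta^2/\delta$. Each sequence has bounded variance and is uncorrelated at lags of two or more, so its average has variance $O(1/N)$. Since $N\ge T/(2\delta)$, the lemma follows. $\square$

### 4.2. The Multiscale Error

**Lemma 4.2.** *Let $0<\beta'<\beta$. There are $J_0$ and $C$ such that, for $J\ge J_0$ and $\delta\in\mathcal D$,*

$$|\mathbb E\widetilde{\mathcal K}_\delta-\mathcal K^\xi|\le C\,3^{J^2}\delta^{-\beta'/2}.$$

*Proof.* Let $D_j$, $H_j$ and $\mathcal K_j^\xi$ refer to the flow $\Psi_{\le j}$. Apply (2.6) on $\mathcal H$ with $a_0=0$, $a=\kappa I-\Psi_{\le j}$ and $a'=\kappa I-\Psi$. Both $\|a'-a\|_\infty$ and $\|\Gamma'a'-\Gamma a\|$ are $O(2^{-j\beta/2})$. Hence, uniformly in the sector,

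$$H(\mu)-H_j(\mu)=\big\langle(1-a\Gamma)^*\xi,\ (a'-a)(1-\Gamma a)\xi\big\rangle+O(2^{-j\beta}).$$

The inner product vanishes: the two outer fields depend only on $\Psi_{\le j}$, while $a'-a$ is independent of $\Psi_{\le j}$ and has mean zero. By (2.8),

$$\sup_{t>0}|D(t)-D_j(t)|+|\mathcal K^\xi-\mathcal K_j^\xi|\le C2^{-j\beta}. \tag{4.3}$$

Choose the largest $j\ge0$ with $4^j\le\delta^{\beta'/\beta}$. Fix $M\ge2$ with $M(1-\beta'/\beta)\ge\beta'$. The field $\Psi_{\le j}(2^j\cdot)$ has range $1$ and is bounded by $\Lambda/(1-2^{-\beta/2})$. Theorem 3.1 applies to it, with constants and degree bounds independent of $j$. Together with (4.3), it gives

$$D(t)=\mathcal K^\xi+\sum_{k=1}^M(4^{-j}t)^{-k/2}\pi_k\big(\log(4^{-j}t)\big)+O(\delta^{-\beta'/2}),\qquad t\ge\delta . \tag{4.4}$$

The weights (2.2) satisfy

$$\sum_iw_i=1,\qquad\sum_i|w_i|\le3^{J^2},\qquad\sum_iw_i\,2^{-ik}\,i^l=0\quad(1\le k\le J,\ 0\le l<J).$$

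Let $J_0$ exceed $M$ and the bound on the degrees of the $\pi_k$. Evaluate (4.4) at $t=4^i\delta$ and sum with weights $w_i$. Every term of the sum over $k$ cancels, and so does the observation bias $\theta^2/t$. $\square$

### 4.3. The Choice of the Sampling Rate

*Proof of Theorem 2.1(i).* We have $6^{J^2}\le\log^2T$. By Lemma 4.1, the standard deviation of $\widetilde{\mathcal K}_\delta$ is at most

$$C\,3^{J^2}2^{J^2}(\log T)^{3/2}\sqrt{\delta/T}\le C(\log T)^{-3/2}\rho(\delta).$$

Since $|\mathcal D|\le C\log T$, Chebyshev's inequality shows that

$$|\widetilde{\mathcal K}_\delta-\mathbb E\widetilde{\mathcal K}_\delta|\le\rho(\delta)\quad\text{for all }\delta\in\mathcal D, \tag{4.5}$$

outside an event of probability $C(\log T)^{-2}$.

Fix $0<\beta'<\beta$, and let $\delta_*$ be the smallest power of $4$ that is at least $T^{1/(1+\beta')}$. For large $T$ we have $\delta_*\in\mathcal D$ and $J\ge J_0$. For $\delta\ge\delta_*$ we have $\delta^{-\beta'/2}\le\sqrt{\delta/T}$, so Lemma 4.2 bounds the bias by $\rho(\delta)$.

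On the event (4.5), therefore, $|\widetilde{\mathcal K}_\delta-\mathcal K^\xi|\le2\rho(\delta)$ for all $\delta\ge\delta_*$ in $\mathcal D$. It follows that $\delta_*$ satisfies (2.3), and so $\hat\delta\le\delta_*$. Applying (2.3) to $\hat\delta$ with $\delta'=\delta_*$ gives

$$|\widehat{\mathcal K}_T-\mathcal K^\xi|\le6\rho(\delta_*)\le12(\log T)^5\,T^{-\beta'/(2\beta'+2)}.$$

For $\beta'$ close to $\beta$ and $T$ large, this is at most $T^{-\varrho+\varepsilon}$. Bounded values of $T$ are absorbed in $C$. $\square$

## 5. The Lower Bound

We compare a fluid at rest with a field of weak eddies of size $L$, each with a random sense of rotation.

*Proof of Theorem 2.1(ii).* **Step 1: the eddies.** Take a Poisson process of unit intensity, and delete every point that has another point within distance $1/4$. Call the remaining set $\Xi$. Choose a skew-symmetric $\psi\in C_c^\infty(B_{1/8})$ with $|\nabla^i\psi|\le1$ for $i\le2$ and $\xi\cdot(\nabla\cdot\psi)\not\equiv0$. With independent fair signs $\omega_z$, set

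$$G=\sum_{z\in\Xi}\omega_z\,\psi(\cdot-z),\qquad V=\nabla\cdot G .$$

The summands have disjoint supports, $G$ is a stream matrix of range $1$, and $\mathbb E(V^\xi)^2>0$.

**Step 2: their eddy diffusivity.** Consider the flow $hG$, where $0<h\le1$. For $0<\mu\le1$ let $\chi=(\mu-\mathcal L)^{-1}hV^\xi$. Testing this equation with $\chi$ gives

$$H(\mu)-\kappa=\mu\|\chi\|^2+\kappa\|\nabla\chi\|^2 .$$

Testing it with $V^\xi$ gives

$$h\|V^\xi\|^2=\mu\langle V^\xi,\chi\rangle+\langle\nabla V^\xi,a\nabla\chi\rangle\le C(H(\mu)-\kappa)^{1/2}.$$

Since $H(\mu)=\mu^2\int_0^\infty e^{-\mu t}tD(t)\,dt\to\mathcal K^\xi$ as $\mu\downarrow0$, we conclude that

$$\mathcal K^\xi\ge\kappa+c_1h^2. \tag{5.1}$$

**Step 3: the relative entropy.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the path on $[0,T']$ for the flows $0$ and $hG$. Under $\mathbb P_0$ we have $X=\sqrt{2\kappa}\,W$. Put

$$M_z=(2\kappa)^{-1/2}\int_0^{T'}(\nabla\cdot\psi)(X_t-z)\cdot dW_t .$$

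Apply Girsanov's theorem and average over the signs. Since the supports are disjoint,

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_\Xi\prod_{z\in\Xi}\cosh(hM_z)\,e^{-h^2\langle M_z\rangle/2}.$$

Use Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$. The quadratic terms cancel by the Itô isometry. The Burkholder–Davis–Gundy inequality then gives

$$\begin{aligned}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)&\le\frac{h^4}{12}\,\mathbb E\sum_zM_z^4\le Ch^4\,\mathbb E\sum_z\langle M_z\rangle^2\\&\le Ch^4\int_0^{T'}\!\!\int_0^{T'}\mathbb P_0\big(|X_t-X_u|\le\tfrac14\big)\,dt\,du .\end{aligned} \tag{5.2}$$

The double integral is $O(T'\log(2+T'))$ for $d=2$, and $O(T')$ for $d\ge3$.

**Step 4: the size of the eddies.** Choose $L=2^j$ and $h$ with

$$L\le T_*^{1/(2\beta+2)}<2L,\qquad h^2=c_0T_*^{-\varrho},\qquad 0<c_0\le\min(1,\Lambda^2).$$

When $\beta=\infty$, this means $L=1$. The flow $hG(\cdot/L)$, regarded as layer $j$, belongs to $\mathcal V_\beta(\Lambda)$. By scaling, it satisfies (5.1), and observing it up to time $T$ is equivalent to observing $hG$ up to time $T'=T/L^2$.

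By (5.2), the relative entropy is at most $Ch^4T_*/L^2\le4Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two path laws by $1/2$. Their eddy diffusivities differ by at least $c_1h^2$. Hence, under one of the two laws, any estimator errs by at least $c_1h^2/2$ with probability at least $1/4$. $\square$

## 6. Conclusions

For the random flows considered here, the multiscale error can be removed up to the limit set by the information in the trajectory, and the sampling rate can be read from the data. A continuous, error-free record gives no better exponent than noisy subsampled observations.

At fixed $\kappa$, the exponent depends only on the strength of the largest eddies. It does not depend on the dimension, and the bounds do not involve the roughness of the smallest eddies. The memory generated by short range disorder, although algebraic, is structured enough to be extrapolated away.

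The results are asymptotic. The weights and thresholds were chosen for a short proof and have not been tested numerically, and the constants depend on the Péclet number. We have not determined the factor $T^{o(1)}$. Unbounded stream matrices, including exactly Gaussian ones, and time dependent flows are not covered.

## Appendix A. Proof of Lemma 3.6

Fix an integer $M>\gamma$. Let $\Pi$ map a function on $U_n$ to its Taylor polynomial of degree less than $M$ at the origin. This projection is continuous on $C^\infty(U_n)$ and commutes with $S_h$. We treat (3.6) separately on its range and on its kernel. The norms of the initial value $c_n(0)$ are bounded by (3.4).

**The range of $\Pi$.** In a basis of monomials, $e^{-\nu h}S_h$ is diagonal, with eigenvalues $e^{-\ell h}$ for integers $\ell\ge0$. Each coefficient of $\Pi c_n(s)$ therefore has the form

$$e^{-\ell s}f_0+\int_0^se^{-\ell(s-u)}F(u)\,du,$$

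where $F$ is a scalar function with an expansion of order $\gamma$.

A term $e^{-ku}u^i$ of $F$ contributes a linear combination of $e^{-\ell s}$ and of $e^{-ks}s^{i'}$ with $i'\le i+1$. The remainder $\mathcal R(u)=O(e^{-\gamma u})$ contributes $O(e^{-\gamma s})$ if $\ell>\gamma$. If $\ell<\gamma$, it contributes

$$e^{-\ell s}\int_0^\infty e^{\ell u}\mathcal R(u)\,du+O(e^{-\gamma s}).$$

The case $\ell=\gamma$ does not occur, since $\gamma$ is not an integer.

**The kernel of $\Pi$.** The set $U_n$ is convex and contains the origin. If $\Pi f=0$, Taylor's theorem gives

$$\|S_hf\|_{C^l}\le Ce^{-Mh}\|f\|_{C^{l+M}} .$$

So the initial value and the remainder of $F_n$ contribute $O(e^{-\gamma s})$ in every $C^l$. A term $e^{-ks}s^if$ of $(1-\Pi)F_n$, where $k<\gamma<M$, contributes

$$e^{-ks}\int_0^s(s-h)^ie^{(k-\nu)h}S_hf\,dh=e^{-ks}\int_0^\infty(s-h)^ie^{(k-\nu)h}S_hf\,dh+O(e^{-Ms}).$$

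The last integral converges in every $C^l$ and is a polynomial in $s$.

Adding the two parts gives (3.9). The degree $i_0$ increases by at most one, and all bounds remain uniform over $\mathcal V_\infty(\Lambda)$. $\square$
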